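\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cavg}{\mathcal{C}_{\mathrm{avg}}}
\newcommand{\Cmax}{\mathcal{C}_{\mathrm{max}}}
\newcommand{\cmd}[1]{\mathsf{#1}}
\newcommand{\dig}[1]{\langle #1\rangle}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ev}{ev}

\title{Can Feedback Be Unrolled?\\
Undecidability of Perfect and Covering Abstraction\\
from Well-Founded Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

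\begin{document}
\maketitle

\begin{abstract}
Feedback models are commonly justified as coarse descriptions of processes in which causes precede their effects. We show that no algorithm can tell when this justification is available, if a coarse description means an exact abstraction of causal spaces, consistent with every intervention on blocks of low-level variables. The low-level model may be any well-founded structural causal model, possibly infinite and confounded. It is undecidable whether a given finite causal space is a perfect abstraction of such a model. The same is true for covering abstractions, that is, stochastic abstractions under which each high-level value can be produced with certainty. Both results hold for uniquely solvable cyclic models with independent noises and three variables, each with a fixed number of values.
\end{abstract}

\section{Introduction}\label{sec:intro}

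A mathematical model can often be explained by a more detailed one. In causality, the standard instance is feedback. Price affects demand and demand affects price, but we expect the circle to open up once each variable is replaced by its history, because yesterday's price acts on today's demand and not the other way round. On this view, a cyclic causal model is a summary of an acyclic one \citep{strotz1960,fisher1970,rubenstein2017}.

Causal spaces \citep{park2023} allow us to ask how far this view reaches. They record the outcome of every intervention without assuming any order among the variables. \citet{buchholz2024} defined what it means for one causal space to be an abstraction of another, by a deterministic or a stochastic map. Their definition has no list of allowed interventions: whatever state is imposed on a block of low-level variables, the two levels must agree. This leads to a representation problem. \emph{Which causal spaces are abstractions of acyclic structural causal models (SCMs)?} An answer would say exactly what causal spaces add to acyclic models once changes of scale are taken into account.

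Since a history may be infinite, we allow infinitely many low-level variables. We require their causal order to be well-founded, as it is for any process in discrete time with a beginning. For a finite causal space, one might then hope for a criterion such as a stability condition or a list of polynomial inequalities. We prove that there is no computable criterion, either for perfect abstractions or for their stochastic counterpart, which we call covering abstractions (Definition~\ref{def:abstraction}).

\begin{theorem}[Undecidability]\label{thm:main}
There are a Turing machine with undecidable halting problem, finite sets $E'$ and $E''$, and an algorithm that turns each input $z$ into two causal spaces $\mathcal{C}'_z$ on $(E')^3$ and $\mathcal{C}''_z$ on $(E'')^3$, with rational kernels, such that
\begin{enumerate}[(i)]
\item $\mathcal{C}'_z$ is a perfect abstraction of a well-founded SCM if and only if the machine halts on $z$;
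\item $\mathcal{C}''_z$ is a covering abstraction of a well-founded SCM if and only if the machine does not halt on $z$.
\end{enumerate}
Both spaces come from cyclic SCMs with independent finite noises and a unique solution under every intervention. Whenever the abstraction exists, the low-level model can be taken in discrete time with independent noises, and in (i) with finite-valued variables.
\end{theorem}

The impossibility halves of the theorem allow arbitrary measurable state spaces, mechanisms and abstraction maps, and arbitrary confounding. Both problems are therefore undecidable for every class of low-level models between discrete-time models with independent noises and all well-founded SCMs.

The two parts need different arguments. A perfect abstraction is ruled out when the causal kernels can be wired into arbitrarily reliable negations. That argument fails for a stochastic map, which can answer a self-contradictory question with a fair coin. Part (ii) instead uses a system of constraints on an infinite tree that has no symmetric solution, even in probability.

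\subsection{Related Works}\label{subsec:related}

The reading of simultaneous equations as limits of recursive systems goes back to \citet{strotz1960} and \citet{fisher1970}. Structural equations have been derived from dynamics by \citet{mooij2013} and \citet{janzing2018}, and \citet{bongers2021} develop the solvability theory of cyclic SCMs. The closest result to our question is due to \citet{rubenstein2017}, who exhibit linear cyclic models as exact transformations of acyclic dynamics for a restricted set of interventions. These works start from specified dynamics. We ask whether \emph{any} dynamics and \emph{any} aggregation map will do.

We use the abstractions of \citet{buchholz2024}. For other notions, see \citet{beckers2019} and \citet{lorenz2026}, and for a counterfactual extension of causal spaces, see \citet{park2026}. We know of no published work on the decidability of the representation problem.

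Several of our tools are borrowed. Composing infinitely many causal maps and inserting random negations is the method of Martin and Monk in the theory of Wadge degrees \citep[Section~21.E]{kechris1995}. The use of Baire category to force an impossible invariance is in the spirit of generic dynamics \citep{sullivan1986}. Reliable circuits from noisy gates go back to \citet{vonneumann1956}, bounded revision of a guess to \citet{putnam1965}, and our sampling scheme is a rotor mechanism \citep{holroyd2010}. The encodings of computations in Lemma~\ref{lem:automata} are variants of known ones \citep{paz1971,bertoni1977,condon1989,blondel2003,gimbert2010}. Our contribution is their connection to abstraction, in Theorems~\ref{thm:perfect} and~\ref{thm:covering}.

\subsection{Paper Organisation}

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:triangles} builds causal spaces from probabilistic automata. We study their perfect abstractions in Section~\ref{sec:perfect} and their covering abstractions in Section~\ref{sec:covering}. Section~\ref{sec:undecidable} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:comparison} compares it with results in the SCM framework. The longer proofs are in the appendices.

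\section{Preliminaries \& Notations}\label{sec:prelim}

For a product of measurable spaces $\Omega=\prod_{t\in T}E_t$ and $S\subseteq T$, we write $\Omega_S=\prod_{t\in S}E_t$, and $\mathcal{H}_S$ for the $\sigma$-algebra generated by the coordinates in $S$.

\begin{definition}[Causal Spaces, {\citealp{park2023}}]
A \emph{causal space} on $\Omega$ is a family of probability kernels $K_S$ from $\Omega_S$ to $\Omega$, one for each $S\subseteq T$, such that
\[K_S(\omega_S,A\cap B)=\mathbf{1}_A(\omega)K_S(\omega_S,B)\]
for all $\omega$, all $A\in\mathcal{H}_S$ and all events $B$. Its observational measure is $K_\emptyset$. It is \emph{finite} if $T$ and all $E_t$ are finite.
\end{definition}

\begin{definition}[Well-Founded SCMs]
A \emph{well-founded SCM} consists of a well-ordered set $I$, a non-empty measurable space for each $i\in I$, a random element $U$, and equations
\[X_i=h_i\big((X_j)_{j<i},U\big),\qquad i\in I,\]
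with each $h_i$ measurable for the product $\sigma$-algebra. Its causal kernel $K^1_J(x_J,\cdot)$, for $J\subseteq I$, is the law of the solution when the equations in $J$ are replaced by $X_J=x_J$.
\end{definition}

By transfinite recursion, the solution exists, is unique and is jointly measurable in $(x_J,U)$. All equations may use the same $U$, so hidden confounding is allowed.

A surjection $\rho:I\to T$ divides the low-level variables into \emph{blocks} $\rho^{-1}(t)$. We write $\X_t$ for the state space of block $t$, and $x_S$ for the state of the blocks in $S$.

\begin{definition}[Abstractions]\label{def:abstraction}
Following \citet{buchholz2024}, an \emph{abstraction} from a causal space $(K^1_J)_{J\subseteq I}$ to a finite causal space $(K_S)_{S\subseteq T}$ is a surjection $\rho:I\to T$ together with a probability kernel $\kappa$ from $\prod_t\X_t$ to $\Omega$ such that, for every $S\subseteq T$,
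\begin{enumerate}[(i)]
\item the $S$-marginal of $\kappa(x,\cdot)$ depends only on $x_S$; we call it $\kappa_S(x_S,\cdot)$;
\item for every $x_S$,
\begin{equation}\label{eq:consistency}
\int K^1_{\rho^{-1}(S)}(x_S,\mathrm{d}x')\,\kappa(x',\cdot)=\sum_{e_S\in\Omega_S}\kappa_S(x_S,e_S)\,K_S(e_S,\cdot).
\end{equation}
\end{enumerate}
It is \emph{perfect} if $\kappa(x,\cdot)=\delta_{f(x)}$ for a surjective map $f$. In that case $f(x)=(f_t(x_t))_{t\in T}$, by (i). We call it \emph{covering} if, for every $t$ and $e\in E_t$, some $x_t\in\X_t$ has $\kappa_t(x_t,\cdot)=\delta_e$.
\end{definition}

Condition (i) is admissibility. Condition (ii) is interventional consistency, and for $S=\emptyset$ it is distributional consistency. The covering condition is our stochastic version of the surjectivity of $f$, and every perfect abstraction satisfies it. Some such condition is needed to avoid vacuous answers: without it, every space of Section~\ref{sec:triangles} would be an abstraction of a one-point model. With it, \eqref{eq:consistency} determines all the kernels $K_S$.

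The other two operations of \citet{buchholz2024}, products and inclusions, do not enlarge the class of perfect abstractions. Here the \emph{marginal} on $T'\subseteq T$ is the included space whose kernels are the $T'$-marginals of $K_S$, $S\subseteq T'$.

\begin{lemma}[Closure Properties]\label{lem:closure}
The class of finite causal spaces that are perfect abstractions of well-founded SCMs is closed under finite products, marginals and perfect abstractions.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. Finally, we recall the devices that will carry computations.

\begin{definition}[Probabilistic Automata]
An \emph{automaton} $\A$ consists of finite sets $Q$ of states and $\Sigma$ of letters, a probability row vector $\pi$ on $Q$, stochastic matrices $(A_a)_{a\in\Sigma}$, and a column vector $c\in[0,1]^Q$, all rational. The \emph{acceptance probability} of a word $w=a_1\cdots a_k$ and the \emph{value} of $\A$ are
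\[p(w)=\pi A_{a_1}\cdots A_{a_k}c,\qquad \gamma(\A)=\sup_w p(w).\]
The automaton is \emph{positive} if all entries of all $A_a$ are positive.
\end{definition}

\section{Feedback Triangles}\label{sec:triangles}

Our causal spaces have three variables, indexed by $T=\Z_3$. They share one value set $E$ and one mechanism:
\begin{equation}\label{eq:triangle}
X_t=g(X_{t-1},X_{t+1},N_t),\qquad t\in\Z_3.
\end{equation}
We call $X_{t-1}$ the \emph{left} input and $X_{t+1}$ the \emph{right} input.

\begin{definition}[Feedback Triangles]\label{def:triangle}
An automaton $\A$ has an \emph{averaging triangle}, for which we put $b=2$, and a \emph{maximum triangle}, for which we put $b=1$. The set $E$ is the disjoint union of the \emph{plain} numbers $0,\dots,b$, the \emph{marked} numbers $\bar0,\dots,\bar b$, the states $Q$, and the \emph{commands} in the table below. Put $\num(\ell)=\ell$ if $\ell$ is plain, and $\num(\ell)=0$ otherwise. If the right input $r$ is a command, then $g(\ell,r,N)$ is as follows.
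\begin{center}
\begin{tabular}{ll}
\toprule
Command $r$ & Output\\
\midrule
$\cmd{copy}$ & $\ell$ if $\ell$ is not a command; otherwise $0$\\
$\cmd{load}$ & a state drawn from $\pi$ if $\num(\ell)=0$; otherwise $0$\\
$a\in\Sigma$ & a state drawn from $A_a(\ell,\cdot)$ if $\ell\in Q$; otherwise $0$\\
$\cmd{read}$ & $\bar b$ with probability $c(\ell)$ if $\ell\in Q$; in all other cases $\bar0$\\
$\cmd{mark}$ (averaging triangle only) & $\overline{\num(\ell)}$\\
\bottomrule
\end{tabular}
\end{center}
If both inputs are marked, say $\bar\imath$ and $\bar\jmath$, the output is plain. It is $(i+j)/2$, rounded if necessary by a fair coin, in the averaging triangle, and $\max(i,j)$ in the maximum triangle. For all remaining inputs the output is $0$.

The noises are independent and uniform on $\Z_m$, where $m$ is an even common denominator of the entries of $\A$. The draws in $\cmd{load}$, $a$ and $\cmd{read}$ are made by fixed functions $\iota(N)\in Q$, $\phi_a(\ell,N)\in Q$ and $\chi(\ell,N)\in\{0,1\}$. The fair coin is the parity of $N$.
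\end{definition}

\begin{lemma}[Unique Solvability]\label{lem:solvable}
A feedback triangle has exactly one solution for every intervention and every value of the noises. Without intervention it is $(0,0,0)$. If only $X_{t-1}$ is set, to $z$, then $X_t=0$ and $X_{t+1}=g(0,z,N_{t+1})$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. We write $\Cavg(\A)$ and $\Cmax(\A)$ for the resulting causal spaces.

No single experiment on a triangle runs the automaton for more than one step. Long words matter because the state of a block in one experiment can be imposed on that block in another, and an abstraction has to be consistent there too. The next definition records such arrangements of experiments. For a finite causal space on $\Z_3$, let $k_t(\ell,r;\cdot)$ be the law of variable $t$ when variables $t-1$ and $t+1$ are set to $\ell$ and $r$.

\begin{definition}[Networks and Circuits]
A \emph{network} is a countable set of nodes, each with a \emph{sort} $t\in\Z_3$. A node of sort $t$ is either a \emph{constant}, labelled by a value in $E_t$, or a \emph{gate}, with a left parent of sort $t-1$ and a right parent of sort $t+1$. No node is its own ancestor, but a node may have infinitely many ancestors.

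A \emph{circuit} is a finite network in which one constant is regarded as a variable input and one gate as the output. It is evaluated by sampling each gate from $k_t$, given its parents, with independent randomness.
\end{definition}

In a feedback triangle, a command is applied by using it as a constant right parent. The command $\cmd{copy}$ moves the output of any gate to the next sort, so we may ignore sorts when describing circuits.

\section{Perfect Abstractions}\label{sec:perfect}

\begin{definition}[Liars]
Let $A\subseteq E_t$. A circuit with input and output of sort $t$ is a \emph{$\delta$-liar for $A$} if, for every input, with probability at least $1-\delta$ exactly one of the input and the output lies in $A$.
\end{definition}

\begin{lemma}[Liars Obstruct Perfect Abstraction]\label{lem:liar}
Suppose that a finite causal space on $\Z_3$ has, for some $t$ and $A\subseteq E_t$, a $\delta$-liar for $A$ for every $\delta>0$. Then it is not a perfect abstraction of any well-founded SCM.
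\end{lemma}

For averaging triangles of positive automata, this is the only obstruction.

\begin{theorem}[Threshold for Perfect Abstraction]\label{thm:perfect}
Let $\A$ be a positive automaton. Then $\Cavg(\A)$ is a perfect abstraction of a well-founded SCM if and only if $\gamma(\A)<1/2$. In that case the SCM can be taken in discrete time, with finite-valued variables and independent noises.
\end{theorem}

Both proofs are in Appendix~\ref{app:perfect}. The number $2\gamma(\A)$ is the gain of a negative feedback loop. The command $\cmd{load}$ negates a signal, a word $w$ attenuates it by $p(w)$, and $\cmd{read}$ doubles it. If $2\gamma(\A)\ge1$, repeated averaging removes the noise and leaves a liar.

If $2\gamma(\A)<1$, we let each block hold a guess of its high-level value, which it may revise a bounded number of times. A negation asks for one more revision than its input made, but the attenuation saves a fixed fraction of them. The difficulty is that this saving must hold for every value of the noise, while the law of each output must be exactly right.

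\section{Covering Abstractions}\label{sec:covering}

\begin{theorem}[Criteria for Covering Abstraction]\label{thm:covering}
Let $\A$ be any automaton.
\begin{enumerate}[(i)]
\item If $\gamma(\A)<1/2$, then $\Cmax(\A)$ is a covering abstraction of a well-founded SCM in discrete time with independent noises.
\item If $\gamma(\A)=1$, then $\Cmax(\A)$ is not a covering abstraction of any well-founded SCM.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:covering}. We make no claim for $1/2\le\gamma(\A)<1$.

In (i), each block writes down its own ancestry, and $\kappa$ evaluates that ancestry as a network. The evaluation converges because influence spreads like a subcritical branching process.

In (ii), the triangle has arbitrarily reliable Boolean gates. We use them to orient the edges of the $3$-regular tree so that at most one edge leaves each vertex. A covering abstraction would assign probabilities to these orientations. Measurability forces the probabilities to be nearly symmetric, so each of the three edges at a vertex would leave it with probability close to $1/2$, which is impossible.

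\begin{example}[One State]
Let $\A$ have one state and no letters, so that $\gamma(\A)=c$. Then $\Cavg(\A)$ is a perfect abstraction of a well-founded SCM exactly when $c<1/2$. For $c=1$, the maximum triangle is a deterministic, uniquely solvable model with eight values per variable. It is not a covering abstraction of any well-founded SCM.
\end{example}

\section{Undecidability and its Consequences}\label{sec:undecidable}

\begin{lemma}[Automata from Computations]\label{lem:automata}
There are a Turing machine with undecidable halting problem and an algorithm that turns each input $z$ into automata $\A'_z$ and $\A''_z$, whose sets of states and letters do not depend on $z$, such that
\begin{enumerate}[(i)]
\item $\A'_z$ is positive, with value less than $1/2$ if the machine halts on $z$, and equal to $1/2$ otherwise;
\item $\A''_z$ has value $1$ if the machine halts on $z$, and at most $1/4$ otherwise.
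\end{enumerate}
\end{lemma}

A self-contained proof is in Appendix~\ref{app:automata}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mathcal{C}'_z=\Cavg(\A'_z)$ and $\mathcal{C}''_z=\Cmax(\A''_z)$. Their value sets do not depend on $z$, and their kernels are computable by Lemma~\ref{lem:solvable}. Now apply Theorems~\ref{thm:perfect} and~\ref{thm:covering}.
\end{proof}

\begin{corollary}[No Complete Criteria]
Consider causal spaces with rational kernels, on $(E')^3$ for perfect abstractions and on $(E'')^3$ for covering abstractions of well-founded SCMs.
\begin{enumerate}[(i)]
\item Neither class is defined by a Boolean combination of polynomial inequalities with rational coefficients in the entries of the kernels, even with quantifiers over auxiliary real variables.
\item Every computable list of decidable necessary conditions for being a perfect abstraction is satisfied by some space that is not one.
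\item Every computable list of decidable sufficient conditions for being a covering abstraction misses some space that is one.
\end{enumerate}
\end{corollary}

\begin{proof}
A formula as in (i) would decide halting, since the first-order theory of the real field is decidable. A complete list as in (ii) or (iii) would allow us to enumerate the inputs on which the machine does not halt.
\end{proof}

\section{Comparison with Abstraction in the SCM Framework}\label{sec:comparison}

An exact transformation in the sense of \citet{rubenstein2017} comes with a chosen set of interventions. In their equilibrium example, an intervention holds a variable at the same value at all times. Under that restriction our models pose no difficulty. If \eqref{eq:triangle} is iterated from zero, with fixed noises and constant interventions, it reaches the solution of Lemma~\ref{lem:solvable} after one step. Undecidability therefore has nothing to do with multiple equilibria or slow convergence.

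It comes from asking that the high-level variables summarise \emph{every} history of their blocks, well enough to predict its effects. This is the requirement by which \citet{buchholz2024} differ from \citet{rubenstein2017}. It guards against the problem, raised by \citet{beckers2019}, that a choice of allowed interventions can hide differences between models. Theorem~\ref{thm:main} shows that it also makes the existence of a low-level explanation undecidable.

\section{Conclusion}

We have shown that the finite causal spaces arising from well-founded SCMs cannot be recognised by an algorithm, whether the abstraction is perfect or covering. Three variables with a fixed number of values are enough. Any effective account of when feedback is a summary of acyclic causation must thus restrict the models or change the notion of abstraction.

Our reductions use kernels with zero entries, exact consistency, and infinitely many low-level variables. They do not settle the problem for strictly positive kernels, for approximate abstractions or for finite low-level models. They also do not apply to processes without a beginning.

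\appendix

\section{Running Networks in a Well-Founded Model}\label{app:networks}

An infinite network has no obvious evaluation at the high level. A well-founded model can nevertheless run it, and both impossibility proofs start from this fact.

Fix a covering abstraction $(\kappa,\rho)$ from a well-founded SCM to a finite causal space on $\Z_3$, and fix a network. Give the nodes independent copies $U_v$ of $U$. We assign to each node $v$ of sort $t$ a random block state $Y_v\in\X_t$. For a constant with label $e$, let $Y_v$ be a state, chosen once for each $t$ and $e$, with $\kappa_t(Y_v,\cdot)=\delta_e$.

For the gates, we use recursion on $i\in I$, at all gates of sort $\rho(i)$ simultaneously. Coordinate $i$ of $Y_v$ is $h_i((x_j)_{j<i},U_v)$, where $x_j$ is read from the state of whichever of $v$ and its two parents has sort $\rho(j)$. These coordinates have already been defined.

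For nodes $v_1,\dots,v_n$ whose sorts are distinct and form the set $S$, define the \emph{local law}
\[\mu_{v_1\cdots v_n}=\mathbb{E}\,\kappa_S\big((Y_{v_1},\dots,Y_{v_n}),\cdot\big).\]

\begin{lemma}[Local Laws]\label{lem:network}
\leavevmode
\begin{enumerate}[(i)]
\item $Y_v$ is a measurable function of the noises at $v$ and its ancestors, and depends only on that part of the network. If the choice of parents depends measurably on a parameter, with the nodes, sorts and labels fixed, then $Y_v$ is jointly measurable in the parameter and the noises.
\item Local laws are consistent under marginalisation. A constant with label $e$ has law $\delta_e$. A gate $v$ of sort $t$ with parents $u,u'$ satisfies
\[\mu_{uu'v}(\ell,r,e)=\mu_{uu'}(\ell,r)\,k_t(\ell,r;e).\]
\item If the abstraction is perfect, then, given the noises at all nodes other than $v$, the value $f_t(Y_v)$ has law $k_t(f_{t-1}(Y_u),f_{t+1}(Y_{u'});\cdot)$.
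\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction on $i\in I$, since a map into a product is measurable when its coordinates are. Consistency of the local laws is admissibility. By construction, $Y_v$ is the solution for block $t$, with noise $U_v$, when the other blocks are set to $Y_u$ and $Y_{u'}$. These two states do not depend on $U_v$, because $v$ is not its own ancestor. We may thus condition on the other noises and apply \eqref{eq:consistency} with $S=\Z_3\setminus\{t\}$. This gives (iii) and, after taking expectations, the identity in (ii).
\end{proof}

\section{Proofs}

\subsection{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:triangles}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
For a product, place one SCM after the other, with independent noises, and use the product of the abstraction maps. Perfect abstractions compose, by \eqref{eq:consistency}. For a marginal on $T'$, transfinite recursion writes each variable outside $\rho^{-1}(T')$ as a measurable function of $U$ and of the earlier variables in $\rho^{-1}(T')$. Substituting these functions gives a well-founded SCM on $\rho^{-1}(T')$ with the same responses to interventions there. The maps $(f_t)_{t\in T'}$ form the required abstraction.
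\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solvable}]
We use only three properties of $g$.
\begin{enumerate}[label=(T\arabic*)]
\item The output is never a command.
\item The output is $0$ unless the right input is a command or both inputs are marked.
\item If both inputs are marked, the output is plain.
\end{enumerate}
If at least two variables are set, there is nothing to solve. If only $X_{t-1}=z$ is set, the equations are
\[X_t=g(z,X_{t+1},N_t),\qquad X_{t+1}=g(X_t,z,N_{t+1}).\]
By (T1) and (T2), $X_t\ne0$ requires both $z$ and $X_{t+1}$ to be marked. But if $z$ is marked, then $X_{t+1}$ is plain by (T2) and (T3). So $X_t=0$ and $X_{t+1}=g(0,z,N_{t+1})$, and the same reasoning shows that this is a solution. Without intervention, the argument applies to every $t$ with $z=X_{t-1}$, and $(0,0,0)$ is a solution by (T2).
\end{proof}

\subsection{Proofs for Section~\ref{sec:perfect}}\label{app:perfect}

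\begin{proof}[Proof of Lemma~\ref{lem:liar}]
Suppose that a perfect abstraction exists. Put $\delta_k=2^{-k-3}$ and let $\xi_1,\xi_2,\dots$ be independent fair bits, independent of the noises at the nodes.

We build a network with stages $k=1,2,\dots$. Stage $k$ consists of two copies of a $\delta_k$-liar in series. Its selected output $o_k$ is the output of the first copy if $\xi_k=1$, and of the second copy if $\xi_k=0$. The input of the first copy is $o_{k+1}$.

Let $W_k$ consist of $\xi_k$ and the noises of stage $k$, and put $B_k=\mathbf{1}_A(f_t(Y_{o_k}))$. By Lemma~\ref{lem:network}(i), $B_k$ is a measurable function of $(W_j)_{j\ge k}$. Condition on $\xi_k$ and $(W_j)_{j>k}$, and apply Lemma~\ref{lem:network}(iii) to the gates of stage $k$ in topological order. Their values are distributed as in an evaluation of the two circuits. With $\oplus$ denoting addition modulo $2$, we obtain $\mathbb{P}(B_k\ne\xi_k\oplus B_{k+1})\le2\delta_k$. Hence, for every $n$,
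\[\mathbb{P}(B_1=\xi_1\oplus\dots\oplus\xi_n\oplus B_{n+1})\ge 3/4.\]
Since $B_1$ is measurable, for large $n$ there is a $\{0,1\}$-valued function $B'$ of $W_1,\dots,W_{n-1}$ with $\mathbb{P}(B'\ne B_1)<1/4$. Therefore
\[\mathbb{P}(B'=\xi_1\oplus\dots\oplus\xi_n\oplus B_{n+1})>1/2.\]
But $\xi_n$ is independent of $(B',\xi_1,\dots,\xi_{n-1},B_{n+1})$, so this probability equals $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Write $\gamma=\gamma(\A)$.

\medskip\noindent\emph{Step 1: liars when $\gamma\ge1/2$.}
Let $A=\{e\in E:\num(e)=0\}$ and fix a word $w$. The circuit of level $0$ applies $\cmd{load}$, the letters of $w$, and $\cmd{read}$. The circuit of level $k+1$ runs two copies of level $k$ on the same input, averages their outputs and applies $\cmd{mark}$. At the top level we omit the last $\cmd{mark}$, so that the output is plain.

If the input is not in $A$, the output is $0\in A$ with certainty. If the input is in $A$, let $\alpha_k$ and $\beta_k$ be the probabilities that level $k$ produces the numbers $0$ and $2$. Then $\alpha_0=1-p(w)$, $\beta_0=p(w)$, and
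\[\alpha_{k+1}=\alpha_k^2+\alpha_k(1-\alpha_k-\beta_k)=\alpha_k-\alpha_k\beta_k,\qquad \beta_{k+1}=\beta_k-\alpha_k\beta_k.\]
Both sequences are non-increasing, so $\alpha_k\beta_k\to0$. Their difference is constant, so $\alpha_k\to\max(0,1-2p(w))$. If $\gamma\ge1/2$, this limit can be made arbitrarily small. We obtain $\delta$-liars for $A$ for all $\delta>0$, and Lemma~\ref{lem:liar} applies.

\medskip\noindent\emph{Step 2: an ordered state space when $\gamma<1/2$.}
Choose $\eta\in(0,1]$ such that every entry of every $A_a$ is at least $\eta/|Q|$. Then $\|\nu A_a\|_1\le(1-\eta)\|\nu\|_1$ for all row vectors $\nu$ with sum zero. Put $C=2m|Q|/\eta$, and choose $n\ge2$ with
\begin{equation}\label{eq:budget}
2(n+1)\gamma+4C\le n.
\end{equation}
For a sequence of states $\mathbf{q}=(q_1,\dots,q_l)$, let $\nu(\mathbf{q})$ count the occurrences of each state. Call $\mathbf{q}$ \emph{balanced} if $\|\nu(\mathbf{q})-l\lambda\|_1\le C$ for some $\lambda$ of the form $\pi A_{a_1}\cdots A_{a_k}$, $k\ge0$.

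We define a finite partially ordered set $V$ and a map $\val:V\to E$. There are four kinds of elements.
\begin{itemize}
\item \emph{Plain pairs} $(i,j)$ of integers with $0\le j\le i\le n$ and $i-j\le2$, ordered coordinatewise. The value is $i-j$.
\item \emph{Marked pairs}, a second copy of the plain pairs. The value is $\overline{i-j}$.
\item \emph{Lists} $(\mathbf{q},j)$, where $\mathbf{q}$ is balanced of length $l$, $1\le l\le n+1$ and $j\in\{l-1,l\}$. We put $(\mathbf{q},j)\le(\mathbf{q}',j')$ if $\mathbf{q}$ is a prefix of $\mathbf{q}'$ and $j\le j'$. The value is $q_l$ if $j=l-1$, and $0$ if $j=l$.
\item The \emph{commands}, pairwise incomparable. Each is its own value.
\end{itemize}
The plain pair $\bot=(0,0)$ is declared to lie below every element. There are no other relations between different kinds. A pair counts upward and downward revisions of a number. A list records the states announced so far, and how many have been withdrawn. The map $\val$ is surjective, since sequences of length one are balanced.

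\medskip\noindent\emph{Step 3: a monotone mechanism.}
We construct $\Phi:V\times V\times\Z_m\to V$, order-preserving in its first two arguments, such that for all $x,y\in V$ and uniform $N$,
\begin{equation}\label{eq:lift}
\val\Phi(x,y,N)\quad\text{has the same law as}\quad g(\val x,\val y,N).
\end{equation}
For a sequence $\mathbf{q}$ put $N^{(e)}=N+\#\{e'<e:q_{e'}=q_e\}\in\Z_m$. Each $N^{(e)}$ is uniform and is unchanged when $\mathbf{q}$ is extended. The successive occurrences of any one state receive consecutive residues.

If $y$ is a command, we define $\Phi(x,y,N)$ as follows.
\begin{itemize}
\item $\cmd{copy}$ returns $x$, or $\bot$ if $x$ is a command.

\item $\cmd{mark}$ returns the marked copy of $x$ if $x$ is a plain pair, and the marked pair $(0,0)$ otherwise.

\item $\cmd{load}$ sends the plain pair $(i,j)$ to the list
\[\big((\iota(N),\iota(N+1),\dots,\iota(N+j)),\ \min(i,j+1)\big),\]
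and treats every other $x$ like $\bot$. Any $m$ consecutive entries have count vector $m\pi$. The sequence is thus balanced, with $\lambda=\pi$ and error at most $2m$. The value is $\iota(N+j)$ if $i=j$, and $0$ otherwise.

\item A letter $a$ sends $(\mathbf{q},j)$ to $(\mathbf{q}',j)$, where $q'_e=\phi_a(q_e,N^{(e)})$, and sends every other $x$ to $\bot$. Any $m$ successive occurrences of a state $q$ produce the count vector $mA_a(q,\cdot)$. Hence $\|\nu(\mathbf{q}')-\nu(\mathbf{q})A_a\|_1\le2m|Q|$. If $\lambda$ witnesses that $\mathbf{q}$ is balanced, then
\[\|\nu(\mathbf{q}')-l\lambda A_a\|_1\le 2m|Q|+(1-\eta)C=C,\]
so $\mathbf{q}'$ is balanced too.

\item $\cmd{read}$ sends $(\mathbf{q},j)$ to the marked pair
\[\Big(2\sum_{e\le l}\chi(q_e,N^{(e)}),\ 2\sum_{e\le j}\chi(q_e,N^{(e)})\Big),\]
and sends every other $x$ to the marked pair $(0,0)$. The same counting gives
\[\sum_{e\le l}\chi(q_e,N^{(e)})\le\nu(\mathbf{q})c+m|Q|\le l\gamma+2C.\]
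By \eqref{eq:budget}, the pair belongs to $V$.
\end{itemize}
If $x=(i,j)$ and $y=(i',j')$ are both marked, let $\epsilon\in\{0,1\}$ be the parity of $N$, and return the plain pair
\[\Big(\Big\lfloor\frac{i+i'+\epsilon}{2}\Big\rfloor,\ \Big\lfloor\frac{j+j'+\epsilon}{2}\Big\rfloor\Big).\]
Its entries are at most $n$. Put $d=(i-j)+(i'-j')$. If $d$ is even, the value is $d/2$. If $d$ is odd, each of $(d\pm1)/2$ occurs for one value of $\epsilon$. In all remaining cases, $\Phi$ returns $\bot$.

Comparison with Definition~\ref{def:triangle} gives \eqref{eq:lift} in each case. For fixed $y$, each formula is order-preserving in $x$ within each kind, and takes its least value at $x=\bot$. If $y<y'$, then either $y$ is a plain pair or a list, so that $\Phi(x,y,N)=\bot$, or both are marked, where monotonicity is clear. Thus $\Phi$ is order-preserving. It also satisfies (T1)--(T3), with $\bot$ in place of $0$.

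\medskip\noindent\emph{Step 4: the low-level model.}
For any sequence $x=(x_0,x_1,\dots)$ in $V$, define its \emph{records} by
\[R_0(x)=\bot,\qquad R_{k+1}(x)=\begin{cases}x_k&\text{if }x_k\ge R_k(x),\\ R_k(x)&\text{otherwise.}\end{cases}\]
The records are non-decreasing and $V$ is finite, so they are eventually equal to some $R_\infty(x)$.

Block $t$ consists of a variable $N_t$, uniform on $\Z_m$ and independent of the other two, and the variables
\[X_{t,k}=\Phi\big(R_k(X_{t-1}),R_k(X_{t+1}),N_t\big),\qquad k=0,1,\dots,\]
where $X_t=(X_{t,k})_k$. Since $R_k$ uses only times before $k$, this is a well-founded SCM in discrete time. Let $f_t=\val R_\infty(X_t)$. This map is defined on every state of the block, and is measurable and surjective.

Intervene arbitrarily on the blocks in $S$, and write $Z_t=R_\infty(X_t)$. For $t\notin S$, the sequence $X_{t,k}$ is non-decreasing, because $\Phi$ is order-preserving. Its limit is therefore $Z_t$, and
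\[Z_t=\Phi(Z_{t-1},Z_{t+1},N_t).\]
If $|S|=2$, then \eqref{eq:consistency} is \eqref{eq:lift}. If $S=\{t-1\}$, the proof of Lemma~\ref{lem:solvable}, applied to $\Phi$, gives $Z_t=\bot$ and $Z_{t+1}=\Phi(\bot,Z_{t-1},N_{t+1})$. Then \eqref{eq:consistency} follows from \eqref{eq:lift} and Lemma~\ref{lem:solvable}. If $S=\emptyset$, the same proof gives $Z_t=\bot$ for all $t$, as required. The case $S=\Z_3$ is trivial. So $f$ is a perfect abstraction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:covering}}\label{app:covering}

Throughout this subsection, $g$ is the mechanism of the maximum triangle and $\gamma=\gamma(\A)$. Sorts play no role in the following lemma.

\begin{lemma}[Convergence of Evaluations]\label{lem:convergence}
Let $\gamma<1/2$. Consider a countable acyclic graph of constants and gates, with independent noises $N_v$ uniform on $\Z_m$. For a constant, let $\ev_k(v)$ be its label for all $k$. For a gate with parents $u,u'$, put
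\[\ev_0(v)=0,\qquad \ev_{k+1}(v)=g(\ev_k(u),\ev_k(u'),N_v).\]
Then, almost surely, every sequence $(\ev_k(v))_k$ is eventually constant.
\end{lemma}

\begin{proof}
Call a gate \emph{unary} if its right parent is a constant command, and \emph{binary} otherwise. By (T1), a binary gate never has a command as its right input. It therefore outputs $0$ or $1$, and this output depends only on the \emph{visible parts} of its inputs. Here the visible part of $e$ is $e$ if $e$ is marked, and $0$ otherwise.

From any node, follow left parents for as long as the current node is unary. If this chain ends at a constant, the values along it stabilise.

Suppose that the chain is infinite. No command produces the plain number $1$ from another value, so $1$ never appears in it. Every $\cmd{load}$ gate in the chain thus has a constant output for $k\ge1$, and the values downstream of it stabilise. If there is no $\cmd{load}$ gate, no state ever appears. Then letters output $0$ and $\cmd{read}$ outputs $\bar0$ for $k\ge1$, while a chain consisting only of copies always outputs $0$. In all these cases, the value at the starting node stabilises.

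Finally, suppose that the chain ends at a binary gate. Its commands define a random map $\psi$ on $\{0,1\}$. We follow the pair $(0,1)$ through the commands, ignoring copies. Only $\cmd{load}$ keeps the two values distinct, turning them into $(q,0)$ with $q\in Q$. From such a pair, a letter gives a pair of the same form, $\cmd{load}$ merges the values, and $\cmd{read}$ gives $(\bar1,\bar0)$ or $(\bar0,\bar0)$. Any further command merges them. So $\psi(0)$ and $\psi(1)$ can have different visible parts only if the commands are $\cmd{load}$, a word $w$, and $\cmd{read}$. They then do so with probability $p(w)\le\gamma$.

Each binary gate has at most two \emph{links} to other binary gates, through the chains starting at its parents. Call a link \emph{open} if the visible parts of $\psi(0)$ and $\psi(1)$ differ. Successive links use disjoint sets of noises, because the graph is acyclic. The probability of an open path of $j$ links from a given gate is therefore at most $(2\gamma)^j$. Almost surely, each binary gate has a finite maximal length of open paths. Induction on this length shows that its value stabilises, since the visible part of each of its inputs does. The remaining nodes then stabilise as well.
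\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:covering}(i)]
Let $L=(E\cup\{\bullet\})\times[0,1]$. Block $t$ consists of variables $X_{t,k}\in L^{2^k}$, $k\ge0$, with
\[X_{t,0}=(\bullet,U_t),\qquad X_{t,k+1}=(X_{t-1,k},X_{t+1,k}),\]
where the $U_t$ are independent and uniform on $[0,1]$. We view a block state as an infinite binary tree labelled by $L$, with level $k$ given by $X_{t,k}$. If block $t$ is not intervened on, its tree $X_t$ has root $(\bullet,U_t)$, left subtree $X_{t-1}$ and right subtree $X_{t+1}$. A \emph{subtree} always means the full labelled tree below some vertex, possibly the root.

Given any three trees $x=(x_t)_{t\in\Z_3}$, form a graph whose nodes are their distinct subtrees. A tree with root label $(e,\cdot)$, $e\in E$, is a constant with label $e$. A tree $\tau$ with root label $(\bullet,\cdot)$ is a gate, whose parents are its two immediate subtrees. However, if $\tau$ is itself a subtree of one of them, we \emph{cut} that input and replace it by a constant $0$. This removes all directed cycles. By Lemma~\ref{lem:convergence}, the limits $\ev(\tau)=\lim_k\ev_k(\tau)$ exist almost surely, and they satisfy the equations of the gates. Define
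\[\kappa(x,\cdot)=\text{the law of }(\ev(x_t))_{t\in\Z_3}.\]
The law of $(\ev_k(x_t))_t$ is determined by the first components of the labels down to depth $k$, by which of the subtrees rooted there coincide, and by which of their inputs are cut. These are finitely many Borel conditions on $x$. Passing to the limit shows that $\kappa$ is a kernel. It is admissible, because the graph of ancestors of $(x_t)_{t\in S}$ depends only on $x_S$. It is covering, because a tree with root $(e,\cdot)$ evaluates to $e$.

To check \eqref{eq:consistency}, fix $x_S$. Almost surely the $U_t$, $t\notin S$, are distinct and do not occur among the countably many labels of $x_S$. Then no tree $X_t$ with $t\notin S$ is a subtree of a tree in $x_S$. Its noise is independent of $(\ev(x_s))_{s\in S}$, and its inputs from $x_S$ are not cut. This proves \eqref{eq:consistency} for $|S|\ge2$.

Any two trees outside $S$ are subtrees of each other, so the inputs between them are cut. For $S=\{t-1\}$ and $z=\ev(x_{t-1})$, the other two values are therefore $g(z,0,N)=0$ and $g(0,z,N')$, with $N'$ independent of $z$. For $S=\emptyset$, all three values are $0$. Both cases agree with Lemma~\ref{lem:solvable}.
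\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:covering}(ii)]
Suppose that a covering abstraction exists. The local laws of Lemma~\ref{lem:network} need not be marginals of one joint law, so we shall only reason about three nodes at a time.

\medskip\noindent\emph{Step 1: wires and bits.}
A \emph{wire} consists of a gate, a copy of it, and a copy of that copy. It has one node $u^t$ of each sort $t$. By (T1) and Lemma~\ref{lem:network}(ii), the local law of these three nodes is concentrated on the diagonal.

For wires $u,v$, the local law of $(u^s,v^t)$ is the same for all $s\ne t$. Indeed, the local law of a triple shows that either index can be replaced by the unused sort, and such moves connect all six ordered pairs. Thus any two wires have a well-defined \emph{pair law}. Any three wires have a joint law with these pair laws as marginals, obtained by choosing distinct sorts. We apply gates to wires by choosing nodes of the required sorts, and complete each output to a wire.

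A \emph{bit} is a $\{0,1\}$-valued function of the value of one wire. We write $[u]$ for the bit indicating that $u$ has the plain value $1$. For bits $\alpha,\beta$, put
\[D(\alpha,\beta)=\Pr(\alpha=1,\beta=0),\qquad d(\alpha,\beta)=D(\alpha,\beta)+D(\beta,\alpha),\]
computed in the pair law. Both satisfy the triangle inequality, because triples have joint laws. Also $|\Pr(\alpha=1)-\Pr(\beta=1)|\le d(\alpha,\beta)$.

\medskip\noindent\emph{Step 2: reliable logic.}
Let $\eta>0$ and choose $w$ with $p(w)\ge1-\eta$. Apply $\cmd{load}$, $w$ and $\cmd{read}$ to a wire $u$. The result is marked; let $\alpha_u$ indicate that it is $\bar1$. After $\cmd{load}$ and after each letter, the bit ``the value lies in $Q$'' is at distance zero from $\neg[u]$. Hence $D(\alpha_u,\neg[u])=0$. The laws of the single wires evolve by the kernels of the commands, so $\Pr(\alpha_u=1)=p(w)\Pr([u]=0)$. Together these give $d(\alpha_u,\neg[u])\le\eta$.

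Do the same for a wire $v$, and take the maximum of the two results. In the local law of this last gate, its output $z$ satisfies $\neg[z]=\neg\alpha_u\wedge\neg\alpha_v$. By the triangle inequality,
\[D(\neg[z],[u])\le\eta,\qquad D(\neg[z],[v])\le\eta,\qquad D([u],\neg[z])\le D([u],[v])+3\eta.\]
So $z$ is an approximate NAND of $u$ and $v$. For $v=u$ we get $d([z],\neg[u])\le4\eta$, an approximate negation. Negating $v$, taking the NAND with $u$, and negating the result approximates $[u]\wedge\neg[v]$.

From now on we identify a wire $u$ with its bit $[u]$. By taking $\eta$ small we obtain, for every $\delta>0$, two finite gadgets whose output $z$ satisfies the following bounds in any network:
\begin{align}
\text{negation of }u:&\quad d(z,\neg u)\le\delta;\label{eq:not}\\
\text{subtraction of }v\text{ from }u:&\quad D(z,u)\le\delta,\quad D(z,\neg v)\le\delta,\quad D(u,z)\le D(u,\neg v)+\delta.\label{eq:minus}
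\end{align}

\medskip\noindent\emph{Step 3: a network that orients a tree.}
Let $\Gamma$ be the free product of three groups of order two, with set of generators $G$ and word length $|h|$. Its Cayley graph is the $3$-regular tree. The pair $(h,a)\in\Gamma\times G$ denotes the directed edge from $h$ to $ha$, whose reverse is $(ha,a)$. Order the three edges leaving each $h$, putting first the edge with $|ha|<|h|$ if there is one.

Let $\delta_1\ge\delta_2\ge\dots>0$, to be chosen below. For each sequence $s=(s_1,s_2,\dots)$ in $G\cup\{1\}$, we build a network with layers $k=1,2,\dots$. Layer $k$ uses gadgets of tolerance $\delta_k$. It has outputs $y_k(h,a)$ and inputs
\[x_k(h,a)=y_{k+1}(s_kh,a).\]
The outputs are defined by induction on $|h|$, and at each $h$ in the order of the edges.
\begin{itemize}
\item If $|ha|<|h|$, then $y_k(h,a)$ is the negation of $y_k(ha,a)$.
\item Otherwise, $y_k(h,a)$ is obtained from a copy of $x_k(h,a)$ by subtracting, in turn, $y_k(h,a')$ for each earlier edge $(h,a')$.
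\end{itemize}
This network is acyclic. Whatever the inputs of layer $k$ are, \eqref{eq:not} and \eqref{eq:minus} give
\begin{equation}\label{eq:orientation}
d\big(y_k(h,a),\neg y_k(ha,a)\big)\le\delta_k,\qquad
D\big(y_k(h,a),\neg y_k(h,a')\big)\le2\delta_k\quad(a\ne a').
\end{equation}
In words, each edge has nearly exactly one direction, and two edges rarely leave the same vertex.

The inputs $x_k$ also satisfy \eqref{eq:orientation}, since they are translates of $y_{k+1}$. We claim that, as a consequence, the layer barely changes them. More precisely, there are constants $1\le C_0\le C_1\le\cdots$, independent of $s$, $k$ and the tolerances, with
\begin{equation}\label{eq:unchanged}
d\big(y_k(h,a),x_k(h,a)\big)\le C_{|h|}\delta_k.
\end{equation}
We follow the order of the construction and drop the index $k$. For a negation,
\[d\big(y(h,a),x(h,a)\big)\le2\delta+d\big(y(ha,a),x(ha,a)\big).\]
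For a subtraction of $y(h,a')$ from the current wire $u$, with result $z$, \eqref{eq:minus} gives
\[d(z,u)\le2\delta+D\big(u,\neg y(h,a')\big)\le4\delta+d\big(u,x(h,a)\big)+d\big(y(h,a'),x(h,a')\big).\]
The distances on the right have already been bounded, and there are at most three subtractions at each vertex. This proves \eqref{eq:unchanged}.

Put $\varepsilon=1/30$ and choose the tolerances so that $\sum_kC_k\delta_k\le\varepsilon$. Let $P^s_k(h,a)=\Pr(y_k(h,a)=1)$. By Lemma~\ref{lem:network}(i) and Fubini's theorem, this is a Borel function of $s$ that depends only on $s_k,s_{k+1},\dots$. Summing \eqref{eq:unchanged} over the first $n$ layers yields
\begin{equation}\label{eq:transport}
\big|P^s_1(1,a)-P^s_{n+1}(s_n\cdots s_1,a)\big|\le\varepsilon.
\end{equation}

\medskip\noindent\emph{Step 4: Baire category.}
Cover $[0,1]^G$ by finitely many cubes of side $\varepsilon$. The preimage of one of them under $s\mapsto(P^s_1(1,a))_{a\in G}$ is non-meagre. Borel sets have the Baire property, so this preimage $M$ is comeagre among the sequences that begin with some word $(\sigma_1,\dots,\sigma_j)$.

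For $h\in G\cup\{1\}$, consider the word
\[\sigma^h=(\sigma_1,\dots,\sigma_j,\sigma_j,\dots,\sigma_1,h)\]
of length $n=2j+1$. Its product in reverse order is $h$. A finite intersection of comeagre sets is non-empty, so there is one tail $s'$ such that all four sequences $\sigma^hs'$ lie in $M$. They share the same function $P=P_{n+1}$. By \eqref{eq:transport} for $h=1$ and $h=a$,
\[|P(1,a)-P(a,a)|\le3\varepsilon\qquad(a\in G).\]
The first bound in \eqref{eq:orientation} gives $P(1,a)+P(a,a)\ge1-\varepsilon$. Hence $P(1,a)\ge1/2-2\varepsilon$, and
\[\sum_{a\in G}P(1,a)\ge3/2-6\varepsilon=1.3.\]
On the other hand, any three numbers in $\{0,1\}$ satisfy $\sum_i\beta_i\le1+\sum_{i<i'}\beta_i\beta_{i'}$. We apply this in a joint law of the three wires $y_{n+1}(1,a)$. The second bound in \eqref{eq:orientation} gives $\sum_aP(1,a)\le1+6\varepsilon=1.2$, a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:undecidable}}\label{app:automata}

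\begin{proof}[Proof of Lemma~\ref{lem:automata}]
\emph{Step 1: tiles.}
Fix a deterministic one-tape Turing machine with undecidable halting problem that never moves left from its first cell. We assume that it starts in a state $q_0$, has one halting state $q_H\ne q_0$, and has a transition for every other state and every tape symbol. A configuration is written as the tape contents with the state inserted before the scanned cell. Let $\square$ be the blank and $\#$ a separator.

As in the usual reduction to Post's correspondence problem, let $\Sigma$ be the following finite set of \emph{tiles} $a=(u_a,v_a)$:
\begin{itemize}
\item $(\#,\square\#)$, and $(d,d)$ for each tape symbol $d$;
\item $(qd,d'q')$ for each transition $(q,d)\to(q',d',\text{right})$;
\item $(eqd,q'ed')$ for each transition $(q,d)\to(q',d',\text{left})$ and each tape symbol $e$.
\end{itemize}
Put $s=q_0z\square\#$. For a sequence $w$ of tiles, let $u_w$ and $v_w$ be the two concatenations. Always $|u_w|<|sv_w|$. Call $w$ \emph{valid} if $u_w$ is a prefix of $sv_w$. Prefixes of valid sequences are valid.

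If a valid $w$ ends with its $j$-th tile $(\#,\square\#)$, then $sv_w=u_wc_j\#$, where $c_j$ is the configuration after $j$ steps, padded with blanks. This follows by induction on $j$. The next tiles must spell $c_j\#$ in their first components, and its state symbol can be covered only by the tile of the applicable transition. Conversely, each step of the machine can be carried out in this way. We obtain two facts.
\begin{enumerate}[(a)]
\item There are arbitrarily long valid sequences if and only if the machine does not halt.
\item The word $u_wq_H$ is a proper prefix of $sv_w$ for some $w$ if and only if the machine halts.
\end{enumerate}

\medskip\noindent\emph{Step 2: an automaton with sixteen states.}
Identify the tape symbols, the states and $\#$ with the digits $1,\dots,B-2$ in a base $B$. For a word $u$ put $\dig{u}=\sum_iu_iB^{-i}$ and $F_u(x)=\dig{u}+B^{-|u|}x$. Then $F_{uu'}=F_u\circ F_{u'}$, and $F_u$ maps $[0,1]$ into $(0,1)$ when $u$ is non-empty.

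Let $Q=\{0,1\}^4$. The letter $a$ updates the four bits independently. A bit $\beta$ becomes $1$ with probability $F_{u_a}(\beta)$ in positions $1,2$, and with probability $F_{v_a}(\beta)$ in positions $3,4$. All transition probabilities are positive. Put
\[c(\beta)=\tfrac12-\tfrac12\big(\beta_1-F_s(\beta_3)\big)\big(\beta_2-F_s(\beta_4)\big)\in[0,1].\]
Start from independent bits with means $(x_1,x_2,0,0)$. The bits stay independent and the maps $F_u$ are affine. The reverse of $w$ is therefore accepted with probability
\begin{equation}\label{eq:acceptance}
\tfrac12-\tfrac12\big(F_{u_w}(x_1)-\dig{sv_w}\big)\big(F_{u_w}(x_2)-\dig{sv_w}\big).
\end{equation}

\medskip\noindent\emph{Step 3: part (i).}
Let $\A'_z$ be this automaton with $x_1=x_2=0$. Then \eqref{eq:acceptance} equals $\frac12-\frac12(\dig{u_w}-\dig{sv_w})^2$, so the value is at most $1/2$. If the machine does not halt, the value is $1/2$ by (a).

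Conversely, suppose that the value is $1/2$. The difference $\dig{u_w}-\dig{sv_w}$ is never zero, because the two words have different lengths and no zero digits. So it tends to zero along sequences $w$ of increasing length. By compactness, there is an infinite sequence $w$ of tiles with $\dig{u_w}=\dig{sv_w}$. Expansions that avoid the digits $0$ and $B-1$ are unique, so $u_w=sv_w$. All finite prefixes of $w$ are then valid, and the machine does not halt.

\medskip\noindent\emph{Step 4: part (ii).}
Now take $x_1=q_H/B$ and $x_2=(q_H+1)/B$, and call the automaton $\mathcal{B}$. Expression \eqref{eq:acceptance} exceeds $1/2$ exactly when
\[\dig{u_wq_H}<\dig{sv_w}<\dig{u_wq_H}+B^{-|u_w|-1},\]
that is, when $u_wq_H$ is a proper prefix of $sv_w$. By (b), $\mathcal{B}$ accepts some word with probability greater than $1/2$ if and only if the machine halts.

We amplify this difference as in \citet{gimbert2010}. Add two letters, one ending a \emph{trial} and one ending a \emph{round}. The new automaton first draws a fair bit $\theta$. In each trial it runs $\mathcal{B}$ afresh and samples an outcome, $1$ for acceptance and $0$ for rejection. At the end of a round it discards any unfinished trial, and it \emph{fires} if all outcomes of that round were equal to $\theta$. It accepts if $\theta=1$ and some round fired, or if $\theta=0$ and no round fired. This needs three bits of memory besides the state of $\mathcal{B}$. The acceptance probability is
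\[\tfrac12+\tfrac12\big(\mathbb{P}(\text{some round fires}\mid\theta=1)-\mathbb{P}(\text{some round fires}\mid\theta=0)\big).\]
Given $\theta$, the rounds are independent. A round whose trials have acceptance probabilities $p_i$ fires with probability $\prod_ip_i$ if $\theta=1$, and $\prod_i(1-p_i)$ if $\theta=0$. If the machine does not halt, every $p_i$ is at most $1/2$, so the value is at most $1/2$.

If the machine halts, take a word with acceptance probability $p>1/2$, and use $2^k$ rounds of $k$ trials on that word. Since $2^kp^k\to\infty$ and $2^k(1-p)^k\to0$, the value is $1$.

Finally, let $\A''_z$ run two independent copies of the new automaton and accept if both do. This squares the value.
\end{proof}

\end{document}
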